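# Concentration without Independence via Past–Future Hellinger Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esposito and Mondelli extended McDiarmid's inequality to dependent random variables at the cost of a multiplicative factor, the Hellinger integral between the joint law and the product of all $n$ marginals. This factor is typically exponential in $n$, so for empirical means their bound is void below a constant deviation. We show that it suffices to control the Hellinger integral between past and future, one cut at a time. If these integrals are bounded for some order $\alpha\ge2$, and the past–future maximal correlation is bounded away from $1$, the threshold drops to $n^{-1/2}e^{O(\sqrt{\log n})}$. No Markov property, stationarity or mixing rate is assumed. For $\alpha>2$ the tails are stretched exponential with exponent $2\log_2(2-2/\alpha)$. This exponent, the factor $e^{O(\sqrt{\log n})}$ and the range $\alpha\ge2$ are all optimal. Our theorem contains the inequalities of McDiarmid and of Esposito and Mondelli, with their constants. As an application, we obtain concentration for chains of unbounded memory with square-summable variations.

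## I. Introduction

Let $(X_1,\dots,X_n)$ have law $\mathcal P$, and let $f$ be a measurable function such that

$$|f(x)-f(x')|\le c_i\quad\text{whenever $x,x'$ differ only in coordinate $i$.}\tag{1}$$

Write $\|c\|^2=\sum_ic_i^2$. For independent variables, McDiarmid's inequality [2] states that

$$\mathcal P(|f-\mathcal P(f)|\ge t)\le2\exp(-2t^2/\|c\|^2).$$

For dependent variables, let $\mathcal P_\otimes$ be the product of the marginals and $H_\alpha$ the Hellinger integral. The main theorem of Esposito and Mondelli [1, Theorem 1] gives, for $\alpha>1$ and $\beta=\alpha/(\alpha-1)$,

$$\mathcal P(|f-\mathcal P_\otimes(f)|\ge t)\le2^{1/\beta}\exp\Big(-\frac{2t^2}{\beta\|c\|^2}\Big)H_\alpha^{1/\alpha}(\mathcal P\|\mathcal P_\otimes).\tag{2}$$

It also bounds the last factor by products of $n-1$ one-step terms.

When $c_i=1/n$, the right side of (2) exceeds $1$ unless $2nt^2>D(\mathcal P\|\mathcal P_\otimes)$. This divergence is superadditive in $n$ for stationary processes. Hence, for every stationary process that is not i.i.d., (2) is void below a threshold that does not vanish as $n\to\infty$. The authors suggest in [1, Section V] that the threshold is an artefact of the analysis.

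We show that this is true for a large class of processes, again described by Hellinger integrals. We compare $\mathcal P$ with the laws obtained by making the past independent of the future at a single time, and only the largest of these $n-1$ integrals enters the bound. The resulting inequality is centred at the true mean and is effective from $t=n^{-1/2+o(1)}$ on.

Section II fixes the notation. Section III states the main result and its optimality, Section IV gives applications, and Section V concludes. The main proofs are in the appendices.

### A. Related Work

The bounds of Marton [3], Samson [4], Kontorovich and Ramanan [5] and Paulin [6] measure dependence by worst-case distances between conditional laws. They are effective when these distances decay quickly with the time lag. For Markov chains, worst-case conditions can be replaced by a spectral gap if $f$ is a sum [7], and by geometric ergodicity for general $f$ [8], [9].

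Beyond Markov chains, Chazottes, Gallo and Takahashi prove Gaussian concentration for kernels with summable variations or with total oscillation below $1$ [10]; see also [11]. They treat finitary codings in [12]. The sequel [13] to [1] derives concentration bounds for Markov chains from contraction estimates. In contrast with these works, we assume only an averaged bound at lag one, with no structure and no decay.

Our proof adapts three known ideas.

- Bounding a variance by repeatedly splitting a block and discarding a gap is classical for sums of $\rho$-mixing variables [14].
- A bounded dependence coefficient nearly saturates on long blocks, and this forces approximate conditional independence. This principle underlies Bradley's zero–one laws for mixing coefficients, e.g. [15].
- The induction in Appendix D is modelled on the extrapolation method for Carleson measures of Lewis and Murray; see [16].

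## II. Preliminaries

Logarithms are natural, $n\ge2$, and $\mu(f)=\int f\,d\mu$. For $S\subset\{1,\dots,n\}$, $\mathcal P_S$ is the law of $X_S=(X_i)_{i\in S}$. We write $S<T$ if every element of $S$ precedes every element of $T$.

### A. Hellinger integral and maximal correlation

For $\alpha>1$, let $H_\alpha(\nu\|\mu)=\int(d\nu/d\mu)^\alpha d\mu$ if $\nu\ll\mu$, and $+\infty$ otherwise. This quantity is jointly convex and obeys the data-processing inequality. The Rényi divergence $(\alpha-1)^{-1}\log H_\alpha$ is nondecreasing in $\alpha$ and dominates the Kullback–Leibler divergence $D$ [17]. For $S<T$, put

$$H_\alpha(S;T)=H_\alpha(\mathcal P_{S\cup T}\|\mathcal P_S\otimes\mathcal P_T),\qquad\chi(S;T)=\sqrt{H_2(S;T)-1}.$$

The maximal correlation $\rho(S;T)$ is the supremum of the correlations between square-integrable functions of $X_S$ and of $X_T$. All three quantities are nondecreasing in $S$ and $T$. By Cauchy–Schwarz,

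$$|\mathcal P_{S\cup T}(g)-(\mathcal P_S\otimes\mathcal P_T)(g)|\le\chi(S;T)\,\|g\|_{L^2(\mathcal P_S\otimes\mathcal P_T)}.\tag{3}$$

### B. Dependence across a cut

**Definition 1.** We denote by $H_\alpha^\star$, $\chi_\star$ and $\rho_\star$ the maxima over $1\le k<n$ of $H_\alpha(S;T)$, $\chi(S;T)$ and $\rho(S;T)$, where $S=\{1,\dots,k\}$ and $T=\{k+1,\dots,n\}$.

For $\alpha\ge2$, the facts above give

$$\rho_\star^2\le\chi_\star^2\le(H_\alpha^\star)^{1/(\alpha-1)}-1.\tag{4}$$

If $H_\alpha^\star\le H<\infty$, then $\mathcal P\ll\mathcal P_\otimes$ by induction, so conditional laws can be defined through densities. Moreover, for $S<T$ and $q\ge1$, Hölder's inequality gives

$$\mathcal P_{S\cup T}(E)\le H\,(\mathcal P_S\otimes\mathcal P_T)(E)^{1/\beta},\qquad\|g\|_{L^q(\mathcal P_{S\cup T})}\le H\|g\|_{L^{2q}(\mathcal P_S\otimes\mathcal P_T)}.\tag{5}$$

## III. Main Result

**Theorem 1.** *Let $\alpha\ge2$, $H\ge1$ and $0\le\rho<1$. Put $\beta=\alpha/(\alpha-1)$ and $\gamma=\log_2(2/\beta)$. There is a constant $C=C(\alpha,H,\rho)$ with the following property. Suppose that $\mathcal P$ satisfies*

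$$H_\alpha^\star\le H,\qquad\rho_\star\le\rho.\tag{6}$$

*Let $f$ satisfy (1), let $t>0$, and set*

$$\kappa=\exp\big(C\chi_\star\sqrt{\log n}\big),\qquad u=\frac{t}{\sqrt\kappa\,\|c\|}.$$

*Then $\operatorname{Var}_{\mathcal P}(f)\le\kappa\|c\|^2/4$, and*

$$\mathcal P(|f-\mathcal P(f)|\ge t)\le2e^{-2u^2}+\chi_\star^{1/5}\,\Psi(u).\tag{7}$$

*Here $\Psi(u)=C\exp(-u^{2\gamma}/C)$ if $\alpha>2$. If $\alpha=2$, one may take $\Psi(u)=C_q(1+u)^{-q}$ for any $q$, with $C_q$ depending only on $q,H,\rho$.*

*Moreover, let $\mathcal P$ be arbitrary and let $\mathcal Q\gg\mathcal P$ satisfy (6). With $\chi_\star$ and $u$ computed for $\mathcal Q$, for every $a>1$,*

$$\mathcal P(|f-\mathcal Q(f)|\ge t)\le\Big(2e^{-2u^2}+\chi_\star^{1/5}\Psi(u)\Big)^{1-1/a}H_a^{1/a}(\mathcal P\|\mathcal Q).\tag{8}$$

The proof is in Appendix A. By (4), the single condition $H_\alpha^\star\le H<2^{\alpha-1}$ already implies (6).

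**Remark 1 (Comparison with (2)).** For $\mathcal Q=\mathcal P_\otimes$ we have $\chi_\star=0$ and $\kappa=1$, and (8) is exactly (2). When $\mathcal P$ itself satisfies (6), inequality (7) removes the factor $H_\alpha(\mathcal P\|\mathcal P_\otimes)$ altogether. For $c_i=1/n$, its right side tends to zero as soon as $t\gg\sqrt{\kappa/n}=n^{-1/2+o(1)}$. Above the threshold of (2), the product reference measure can still be the better choice, and (8) allows both.

The next result, proved in Appendix E, shows that the hypotheses are needed and that the losses relative to independence cannot be avoided.

**Proposition 1 (Optimality).** *Let $f(x)=\sum_ix_i$ on $\{0,1\}^n$, so that $\|c\|^2=n$.*

1. *(The factor $\kappa$.) For $0<s\le1$ and $n$ a power of two, there is a law with $\chi_\star\le s$ and $\operatorname{Var}(f)\ge\frac{n}{2\pi}\exp(\frac s4\sqrt{\log n})$. For every fixed $\alpha$, these laws satisfy $H_\alpha^\star\to1$ as $s\to0$, uniformly in $n$.*
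2. *(The exponent $\gamma$.) For $\alpha\ge2$ and $\gamma'>\gamma$, there are laws with $H_\alpha^\star\to1$ and $\mathcal P(f-\mathcal P(f)\ge n/2)\ge\exp(-n^{\gamma'})$ for large $n$.*
3. *(The range of $\alpha$.) For $1<\alpha<2$ and $\rho>0$, there are laws with $H_\alpha^\star\to1$, $\rho_\star\le\rho$ and $\mathcal P(f-\mathcal P(f)\ge n/2)\ge n^{-O(1)}$ for large $n$.*
4. *(The constant $2^{\alpha-1}$.) There is a law with $H_\alpha^\star=2^{\alpha-1}$, $\rho_\star=1$ and $|f-\mathcal P(f)|=n/2$ almost surely.*

For $\alpha>2$, Theorem 1 bounds the probability in part 2 by $\exp(-n^{\gamma-o(1)})$. For $\alpha=2$ we have $\gamma=0$, and part 2 rules out every stretched-exponential bound.

**Remark 2 (The threshold can be intrinsic).** The non-Markovian process of [1, Section IV-C] has $X_i=\pm1$ and $\mathbb E[X_n\mid X_1,\dots,X_{n-1}]=\sum_{1\le i<n}2^{-i}X_i$. By the martingale law of large numbers, its empirical mean converges to $\Theta=\sum_{i\ge1}2^{-i}X_i$. Considering the event $X_1=X_2$ shows that each of $\{\Theta\ge1/2\}$ and $\{\Theta\le-1/2\}$ has probability at least $3/8$. Thus a constant threshold is unavoidable for that process, whatever the centring.

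## IV. Applications

### A. Markov and hidden Markov chains

For a Markov chain, the density across the cut $k$ depends only on $(x_k,x_{k+1})$. Hence $\rho_\star$ is the largest one-step maximal correlation, and

$$H_\alpha^\star=\max_k\ \mathbb E\,H_\alpha\big(\mathcal P_{X_{k+1}|X_k}\,\|\,\mathcal P_{X_{k+1}}\big).$$

By Jensen's inequality, each term is at most the corresponding factor in the Markovian bound of [1, Theorem 1]. Theorem 1 therefore needs only the maximum of those factors, where [1] pays their product. The chain may be inhomogeneous and may have Dobrushin coefficient $1$ at every lag. By data processing, (6) passes to hidden Markov chains. For a fixed stationary geometrically ergodic chain, [8] gives a stronger, Gaussian bound, with a constant depending on the chain.

### B. Chains of unbounded memory

Let $(X_i)_{i\in\mathbb Z}$ be a process on a countable alphabet such that, for $i\ge1$, the law of $X_i$ given the past $x$ is $W_i(\cdot|x)$. For $j\ge0$, let

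$$h_j=\sup H_\alpha\big(W_i(\cdot|x)\,\|\,W_i(\cdot|x')\big),\qquad v_j=\sup\|W_i(\cdot|x)-W_i(\cdot|x')\|_{TV}.$$

Both suprema run over $i$ and over pasts that agree in their last $j$ symbols. The $v_j$ are the variations of the kernel.

**Corollary 1.** *If $\alpha\ge2$ and $H=\prod_{j\ge0}h_j<\infty$, then (6) holds for every $n$ with $\rho=(1-1/H)^{1/4}$. In particular, suppose that the alphabet is finite, the transition probabilities are bounded away from $0$, and $\sum_jv_j^2<\infty$. Then for each $\varepsilon\in(0,1)$ there is $C$, independent of $n$, $t$ and $f$ satisfying (1), such that*

$$\mathcal P(|f-\mathcal P(f)|\ge t)\le C\exp\Big[-\frac1C\Big(\frac{t^2}{e^{C\sqrt{\log n}}\|c\|^2}\Big)^{1-\varepsilon}\Big].$$

*Proof.* Let $F_x$ be the law of $(X_{k+1},\dots,X_n)$ given the past $x$ up to time $k$. Integrating one coordinate at a time, from the last, as in the tensorisation argument of [1], gives $H_\alpha(F_x\|F_{x'})\le H$. Convexity in $F_{x'}$, averaging over $x$ and data processing yield $H_\alpha^\star\le H$.

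Also $D(F_x\|F_{x'})\le\log H$. The Bretagnolle–Huber inequality $\|\nu-\mu\|_{TV}^2\le1-e^{-D(\nu\|\mu)}$ then bounds the Dobrushin coefficient of $x\mapsto F_x$ by $\sqrt{1-1/H}$. The squared maximal correlation is at most that coefficient [18].

For the last claim, Taylor's formula gives $h_j\le1+O(v_j^2)$ for each fixed $\alpha$. Choose $\alpha$ so that $\gamma=1-\varepsilon$. ∎

**Comparison with [10].** The variation criterion of [10] requires $\sum_jv_j<\infty$. For kernels bounded away from zero, the range between summable and square-summable variations is left open in [10, Remark 3.2]. Corollary 1 gives nearly Gaussian concentration throughout that range. For $c_i=1/n$ and fixed $t$, the deviation probability is at most $\exp(-n^{1-o(1)})$.

The power $2$ cannot be raised. Such kernels with $\sum_jv_j^{2+\varepsilon}<\infty$ can have several stationary laws [19], and mixtures of those laws do not concentrate.

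### C. Gaussian sequences

If jointly Gaussian vectors $X_S,X_T$ have canonical correlations $r_j<1/(\alpha-1)$, a Gaussian integration gives

$$H_\alpha(S;T)=\prod_j(1-r_j^2)^{-(\alpha-1)/2}\big(1-(\alpha-1)^2r_j^2\big)^{-1/2}.\tag{9}$$

Their mutual information is $\mathrm{MI}=-\frac12\sum_j\log(1-r_j^2)$. Hence $H_2(S;T)=e^{2\mathrm{MI}}$ and $\rho(S;T)^2=\max_jr_j^2\le1-e^{-2\mathrm{MI}}$. Theorem 1 with $\alpha=2$ thus applies to every Gaussian sequence with bounded past–future mutual information. The stationary sequences with this property are studied in [20].

## V. Conclusions

Under (6), the exponentially large factor in (2) can be replaced by a factor $e^{O(\sqrt{\log n})}$ in the variance. The order $\alpha$ determines the tail exponent exactly, and $\alpha=2$ is critical. We have not optimised the constant $C$, which is large, or the power $1/5$ in (7). Processes for which $\rho_\star\to1$, such as the simple random walk, are covered only through (8).

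## Appendix A. Proof of Theorem 1

In Appendices A–D we assume (6). Constants depend only on $\alpha,H,\rho$, and on a moment order $q$ where one appears. The value of $C$ may change from line to line. We assume $\chi_\star>0$, since otherwise the variables are independent and McDiarmid's inequality and the Efron–Stein inequality apply. By continuity we also assume that all $c_i>0$.

Intervals of indices may be empty. For an interval $I$, let $\mathcal F(I)$ be the set of functions of $x_I$ satisfying (1), and put

$$w(I)=\sum_{i\in I}c_i^2,\qquad V(I)=4\sup_{f\in\mathcal F(I)}\operatorname{Var}_{\mathcal P}(f),\qquad\iota(I)=\max_{I=I'\cup I'',\ I'<I''}\chi(I';I'')^2.$$

The function $\iota$ is nondecreasing under inclusion, vanishes if $\#I\le1$, and is at most $\chi_\star^2\le H$.

We write $\mathcal P_Sf$ for the result of integrating the coordinates in $S$ against $\mathcal P_S$, with the others held fixed. This operation preserves (1). For intervals $L<R$ and a function $f$ of $x_{L\cup R}$ satisfying (1), the decomposition $f=(f-\mathcal P_Rf)+\mathcal P_Rf$ gives

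$$4\operatorname{Var}_{\mathcal P_L\otimes\mathcal P_R}(f)\le V(L)+V(R).\tag{10}$$

An *increment on $I$* is a function $g$ of $x_I$ and of the coordinates preceding $I$ such that, for each value of the latter, $g\in\mathcal F(I)$ and $\mathcal P_Ig=0$. Fixing some of the preceding coordinates yields another increment.

The following lemmas are proved in Appendices B–D.

**Lemma 1 (Decoupling).** *Let $U<B<R$ be subsets of an interval $J$, with $B$ an interval. Then*

$$\chi(U;R)\le\rho\,\chi(U\cup B;R)+\sqrt{\iota(J)-\iota(B)}.$$

**Lemma 2 (From variances to tails).** *Let $T$ be an interval and $K\ge1$, and suppose that $V(I)\le Kw(I)$ for all intervals $I\subset T$. Put $\sigma_I=\sqrt{Kw(I)}$. Let $\phi(u)$ be the supremum of $\mathcal P(|g|>u\sigma_I)$ over intervals $I\subset T$ and increments $g$ on $I$. Then $\phi(u)\le C_qu^{-q}$ for every $q>0$. If $\alpha>2$, then $\phi(u)\le C\exp(-u^{2\gamma}/C)$.*

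In particular, under the hypothesis of Lemma 2,

$$\|f-\mathcal P_If\|_{L^8(\mathcal P_I)}\le C\sigma_I\qquad(I\subset T,\ f\in\mathcal F(I)).\tag{11}$$

**Lemma 3 (Variance).** *Every interval satisfies $V(I)\le\exp(C\chi_\star\sqrt{\log n})\,w(I)$.*

*Proof of Theorem 1.* Lemma 3 is the variance bound, and it lets us apply Lemma 2 with $K=\kappa$. Normalise $\kappa\|c\|^2=1$, so that $t=u$, and write $\chi=\chi_\star$. We claim that

$$\mathcal P(f-\mathcal P(f)\ge u)\le e^{-2u^2}+C\chi^{1/4}.\tag{12}$$

We may assume $\chi\le1$. Partition the indices from left to right into blocks $I_1,\dots,I_N$, extending each block as long as $\sigma_{I_j}^2\le\chi$. Each block is a singleton or has $\sigma_{I_j}^2\le\chi$. Any two consecutive blocks have $\sigma_{I_j}^2+\sigma_{I_{j+1}}^2>\chi$, so $N-1\le2/\chi$.

Let $\nu=\bigotimes_j\mathcal P_{I_j}$. The chain rule gives $D(\mathcal P\|\nu)\le(N-1)\chi^2\le2\chi$, so $\|\mathcal P-\nu\|_{TV}\le\sqrt\chi$ by Pinsker's inequality. In the Doob decomposition $f-\nu(f)=\sum_jg_j$ under $\nu$, each $g_j$ is an increment on $I_j$. By (3),

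$$|\mathcal P(f)-\nu(f)|\le\frac\chi2\sum_j\sigma_{I_j}\le\frac\chi2\sqrt N\le\sqrt\chi.$$

Put $b=\chi^{1/4}$. On the blocks that are not singletons, replace $g_j$ by $\min(g_j,b)$. By (11), this changes the sum with $\nu$-probability at most $C\sum_j\sigma_{I_j}^6/b^6\le C\sqrt\chi$, the sum being over those blocks.

Each resulting term has conditional moment generating function at most $\exp(\lambda^2\sigma_{I_j}^2e^{\lambda b}/8)$ for $\lambda>0$. For singletons this is Hoeffding's lemma. For the other blocks it follows from $e^x\le1+x+x^2e^{\lambda b}/2$, valid for $x\le\lambda b$. Chernoff's bound with $\lambda=4u$ gives

$$\mathcal P(f-\mathcal P(f)\ge u)\le\exp\big(-4u(u-\sqrt\chi)+2u^2e^{4ub}\big)+C\sqrt\chi.$$

For $u\le b^{-1/3}$, the exponential is at most $e^{-2u^2}(1+C(u+u^3)b)\le e^{-2u^2}+Cb$. For larger $u$, use the bound at $u=b^{-1/3}$, which is at most $Cb$. This proves (12).

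Applying (12) to $\pm f$, we obtain

$$\mathcal P(|f-\mathcal P(f)|\ge u)-2e^{-2u^2}\le\min\{C\chi^{1/4},\phi(u/2)\}\le C\chi^{1/5}\phi(u/2)^{1/5}.$$

Lemma 2 now gives (7). Finally, (8) follows from (7) for $\mathcal Q$ and the Hölder step of [1], namely $\mathcal P(E)\le\mathcal Q(E)^{1-1/a}H_a^{1/a}(\mathcal P\|\mathcal Q)$. ∎

## Appendix B. Proof of Lemma 1

Split $B$ into $B'<B''$ with $\chi(B';B'')^2=\iota(B)$. Let

$$\nu=\mathcal P_{U\cup B'}\otimes\mathcal P_{B''\cup R},\qquad h=\frac{d\mathcal P_{U\cup B\cup R}}{d\nu},\qquad h_0=\frac{d\mathcal P_B}{d(\mathcal P_{B'}\otimes\mathcal P_{B''})}.$$

All norms below are in $L^2(\nu)$. Since $h_0=\mathbb E_\nu[h|x_B]$,

$$\|h-h_0\|^2=\|h\|^2-\|h_0\|^2\le\iota(J)-\iota(B).$$

Also $\chi(U;R)=\|\mathbb E_\nu[h|x_U,x_R]-1\|$. It therefore suffices to show that $\|\mathbb E_\nu[h_0|x_U,x_R]-1\|\le\rho\chi(B'';R)$.

Let $k=d\mathcal P_{B''\cup R}/d(\mathcal P_{B''}\otimes\mathcal P_R)$. Bayes' formula gives

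$$\mathbb E_\nu[h_0|x_U,x_R]-1=\mathbb E_{\mathcal P}\Big[\mathbb E_{\mathcal P}\big[k(X_{B''},x_R)-1\,\big|\,X_{B'}\big]\,\Big|\,X_U=x_U\Big].$$

For fixed $x_R$, the function $k(\cdot,x_R)-1$ is centred. The inner conditional expectation thus multiplies its $L^2$ norm by at most $\rho$, and the outer one is a contraction. Square and integrate over $x_R$. ∎

## Appendix C. Proof of Lemma 2

An increment satisfies $|g|\le\sum_{i\in I}c_i$, so $\phi(u)=0$ for $u\ge\sqrt n$. By (5), $\mathcal P(|g|)\le H\sigma_I$, so $\phi(u)\le H/u$.

**Step 1: Decomposition.** Write a nonempty $I$ as $L\cup\{i\}\cup R$ with $L<\{i\}<R$ and $w(L),w(R)\le w(I)/2$. We call $i$ the pivot. Given an increment $g$ on $I$, let $\tilde g$ be obtained by fixing $x_i$ at an arbitrary value. Then

$$g_R=\tilde g-\mathcal P_R\tilde g,\qquad g_L=\mathcal P_R\tilde g-\mathcal P_L\mathcal P_R\tilde g$$

are increments on $R$ and $L$. We have $|g-\tilde g|\le c_i$, and hence $|\mathcal P_{L\cup R}\tilde g|\le c_i$. By (3) and (10), $|\mathcal P_L\mathcal P_R\tilde g|\le c_i+\sqrt H\sigma_I$. Thus $|g-g_L-g_R|\le C\sigma_I$ pointwise.

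Let $k$ be a power of two, and iterate $\log_2k$ times. This partitions $I$ into fewer than $k$ pivots and intervals $I_1<\dots<I_k$ with $\sigma_{I_j}\le\sigma_I/\sqrt k$. The partition does not depend on $g$. Summing the errors over the levels, we obtain increments $g_j$ on $I_j$ with $|g-\sum_jg_j|\le C_0\sqrt k\,\sigma_I$. Put $Y_j=\sqrt k|g_j|/\sigma_I$. For $u\ge2C_0\sqrt k$,

$$|g|>u\sigma_I\quad\Longrightarrow\quad\sum_jY_j>u\sqrt k/2.\tag{13}$$

Note that $Y_j>y$ implies $|g_j|>y\sigma_{I_j}$.

**Step 2: Polynomial tails.** Fix $q\ge3$. For a power of two $k$, put

$$N=\lceil\log^2k\rceil,\qquad d=\frac{\sqrt k}{4(N+4)},\qquad z=\frac1{4\sqrt k},\qquad q'=2kq.$$

Choose the following constants, in this order:

- $k$ so large that $kd^{-q}\le\frac14$ and $k^2z^{-q}\sqrt H\rho^N\le\frac1{12}$;
- $b>0$ with $k^2z^{-q}N\sqrt b\le\frac1{12}$;
- $A>0$ with $kz^{-q}e^{-Ab}\le\frac14$;
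- $\varepsilon>0$ with $k^2z^{-2q}e^{AH}\varepsilon\le\frac1{12}$;
- $\eta>0$ with $2kH\eta^{1/(2k)}\le\varepsilon/4$ and $Hk^2z^{-2q'}\sqrt\eta\le\frac12$;
- $u_0\ge\max\{2C_0\sqrt k,\ H/(z\eta)\}$.

For $I\subset T$ and $s\ge z$, we construct events $\mathcal E_I(s)$, determined by $X_I$ alone, such that for every increment $g$ on $I$,

$$\mathcal P(\mathcal E_I(s))\le\varepsilon e^{A\iota(I)}s^{-q},\qquad\mathcal P\big(\{|g|>su_0\sigma_I\}\setminus\mathcal E_I(s)\big)\le\eta s^{-q'}.\tag{14}$$

Since $\iota\le H$, this implies $\phi(u)\le C_qu^{-q}$.

If $I$ is empty or $s\le1$, take $\mathcal E_I(s)=\emptyset$ and use $\phi(u)\le H/u$. Otherwise we use induction on $\#I$ and the partition of Step 1. Let $h$ be the density of $\mathcal P_I$ with respect to the product of the laws of the parts, pivots included. Define $\mathcal E_I(s)$ as the union of three events:

- (a) $h>s^{q'}/\eta$;
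- (b) some $\mathcal E_{I_j}(ds)$ occurs;
- (c) at least $N+2$ of the events $\mathcal E_{I_j}(zs)$ occur.

*First bound in (14).* Let $p=\varepsilon e^{A\iota(I)}s^{-q}$. The density $h$ is a product of fewer than $2k$ densities across single cuts, each of $\mathcal P$-mean at most $H$. By Markov's inequality, (a) has probability at most $2kH\eta^{1/(2k)}s^{-q}\le p/4$. Event (b) has probability at most $kd^{-q}p\le p/4$.

Call $j$ *low* if $\iota(I_j)\le\iota(I)-b$, and *high* otherwise. The probability that $\mathcal E_{I_j}(zs)$ occurs for some low $j$ is at most $kz^{-q}e^{-Ab}p\le p/4$.

In the rest of (c), the events occur for two indices $j<j'$ separated by $N$ high indices. Applying Lemma 1 to these $N$ blocks in turn gives $\chi(I_j;I_{j'})\le\sqrt H\rho^N+N\sqrt b$. By (3), this part has probability at most

$$k^2\Big[(z^{-q}p)^2+(\sqrt H\rho^N+N\sqrt b)\,z^{-q}p\Big]\le p/4.$$

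*Second bound in (14).* Put $u=su_0$. The probability that some $Y_j>du$ while (b) fails is at most $k\eta(ds)^{-q'}\le\frac14\eta s^{-q'}$.

Suppose now that $|g|>u\sigma_I$, that all $Y_j\le du$, and that $\mathcal E_I(s)$ fails. By (13), the $Y_j$ exceeding $zu$ sum to more than $u\sqrt k/4$, so there are at least $N+5$ of them. Since (c) fails, at least four of the events $\{Y_j>zu\}\setminus\mathcal E_{I_j}(zs)$ occur. Let $F$ be the event that this happens and (a) fails.

For any fixed values of the coordinates preceding $I_j$, the $j$-th of these events has $\mathcal P_{I_j}$-measure at most $\psi=\eta(zs)^{-q'}$, by induction. Under the product of the parts, four of them therefore occur with probability at most $k^4\psi^4$. Using (5) at the left end of $I$, with $1/\beta\ge1/2$, and then the bound on $h$, we get

$$\mathcal P(F)\le H\big(s^{q'}\eta^{-1}k^4\psi^4\big)^{1/2}=Hk^2z^{-2q'}(\eta s^{-q'})^{3/2}\le\tfrac12\eta s^{-q'}.$$

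This completes the induction.

**Step 3: Many simultaneous deviations.** From now on $\alpha>2$, so $\gamma>0$. Fix $p\in[0,1)$. Consider systems of intervals $I_1<\dots<I_k$ and events $E_1,\dots,E_k$ such that $E_j$ depends on $x_{I_j}$ and on the preceding coordinates, and has $\mathcal P_{I_j}$-measure at most $p$ for each value of the latter. Let $\pi_l(k)$ be the supremum, over such systems, of the probability that at least $2^l$ of the events occur.

By (5), $\pi_0(k)\le kHp^{1/\beta}$. If $2^l$ events occur, then some cut has at least $2^{l-1}$ of them on each side. Fixing the coordinates to the left of the cut leaves a system of the same type on the right. Hence (5) gives

$$\pi_l(k)\le H\sum_{k'=2^{l-1}}^{k-2^{l-1}}\big(\pi_{l-1}(k')\,\pi_{l-1}(k-k')\big)^{1/\beta}.$$

Recall that $2/\beta=2^\gamma$ and $k'(k-k')\le k^2/4$. By induction, $\pi_l(k)\le(A_l(k/2^l)^{b_l}p^{1/\beta})^{2^{l\gamma}}$, where

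$$A_0=H,\quad b_0=1,\qquad A_l=A_{l-1}(2^lH)^{2^{-l\gamma}},\quad b_l=b_{l-1}+2^{-l\gamma}.$$

Both sequences are bounded. Thus, for $k\ge2^l$,

$$\pi_l(k)\le\big(C_1(k/2^l)^{C_1}p^{1/\beta}\big)^{2^{l\gamma}}.\tag{15}$$

**Step 4: The sharp exponent.** By Step 2, there is a constant $y\ge1$ such that $\phi(y)\le e^{-1}$ and

$$C_1v^{C_1}\phi(yv^{2/3})^{1/\beta-1/4}\le\frac1{2v}\qquad\text{for all }v\ge1.$$

Let $u\ge u_1:=\max(2C_0,10y)$, and let $k$ be the largest power of two not exceeding $(u/u_1)^2$. Put $v_l=k/2^l$ for $0\le l\le\log_2k$.

If, for each $l$, fewer than $2^l$ of the $Y_j$ exceed $yv_l^{2/3}$, then $\sum_jY_j\le\sum_l2^lyv_l^{2/3}\le5yk\le u\sqrt k/2$. Hence (13) and (15) give

$$\phi(u)\le\sum_l\frac1{2v_l}\,\phi(yv_l^{2/3})^{2^{l\gamma}/4}\le\max_l\,\phi(yv_l^{2/3})^{2^{l\gamma}/4}.\tag{16}$$

Let $\theta=\inf_{u\ge y}u^{-2\gamma}\log(1/\phi(u))$. It is positive, because $\phi(y)\le e^{-1}$ and $\phi$ vanishes eventually. We may assume it is finite. For $v\ge1$,

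$$\log\frac1{\phi(yv^{2/3})}\ge\max\{1,\theta v^{4\gamma/3}\}\ge\theta^{3/4}v^\gamma.$$

So (16) yields $\log(1/\phi(u))\ge\theta^{3/4}k^\gamma/4\ge\theta^{3/4}u^{2\gamma}/(8u_1^2)$ for $u\ge u_1$. For $y\le u\le u_1$ we have $\log(1/\phi(u))\ge1\ge u^{2\gamma}/u_1^2$. Therefore $\theta\ge\min\{u_1^{-2},\theta^{3/4}/(8u_1^2)\}$, which implies $\theta\ge(8u_1^2)^{-4}$. ∎

## Appendix D. Proof of Lemma 3

In Steps 1 and 2, $T$ and $K$ satisfy the hypothesis of Lemma 2, and $J\subset T$ is an interval.

**Step 1: One cut.** Let $J=L\cup R$ with $L<R$. Let $L=G_0\supset G_1\supset\cdots$ be final segments of $L$ that are eventually empty. We claim that

$$V(J)\le V(L)+V(R)+CK\sum_{r\ge0}\sqrt{w(J)w(G_r)}\ \chi(L\setminus G_{r+1};R).\tag{17}$$

Let $\nu=\mathcal P_L\otimes\mathcal P_R$, take $f\in\mathcal F(J)$ with $\nu(f)=0$, and set $f_r=\mathcal P_{G_r}f$. Applying (11) to $f-\mathcal P_Rf$ and to $\mathcal P_Rf$ gives $\|f\|_{L^4(\nu)}\le C\sigma_J$. By (5) at the left end of $G_r$, and (11), we have $\|f-f_r\|_{L^4(\nu)}\le C\sigma_{G_r}$. Hence

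$$\|f_{r+1}^2-f_r^2\|_{L^2(\nu)}\le C\sigma_J\sigma_{G_r}.$$

The function $f_0$ depends only on $x_R$, so $\mathcal P(f_0^2)=\nu(f_0^2)$. Therefore

$$\operatorname{Var}_{\mathcal P}(f)\le\mathcal P(f^2)=\nu(f^2)+\sum_{r\ge0}(\mathcal P-\nu)(f_{r+1}^2-f_r^2).$$

The $r$-th integrand does not depend on the coordinates in $G_{r+1}$, so (3) and (10) give (17). Since (6) is invariant under reversing the indices, the mirror images of (17) and of Lemma 1 also hold.

**Step 2: Choosing the cut.** Put $\tau=\chi_\star/\sqrt{\log n}$ and define

$$m(I)=\frac{\iota(I)}\tau+\tau\log\max\{1,\#I\}.$$

Then $m$ is nondecreasing under inclusion, vanishes exactly when $\#I\le1$, and is at most $M:=2\chi_\star\sqrt{\log n}$.

Represent the indices $j\in T$ by consecutive closed real intervals $\Lambda_j$ of length $c_j^2$, called cells. Write $\bar J=\bigcup_{j\in J}\Lambda_j$ and

$$\mu(y,s)=m\big(\{j\in T:\Lambda_j\subset[y-s,y+s]\}\big).$$

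Fix $\vartheta$ with $\max\{\rho,3^{-1/2}\}<\vartheta<1$. Suppose that $\#J\ge2$, and let $\ell=w(J)$. We claim that $J$ splits into $L<\{i\}<R$ with $w(L),w(R)\le2\ell/3$ and

$$V(J)\le V(L)+c_i^2+V(R)+CK\sum_{r\ge1}\vartheta^r\int_{\bar J}\min\{1,\mu(y,\ell)-\mu(y,3^{-r}\ell)\}\,dy.\tag{18}$$

Let $x$ lie in the middle third of $\bar J$ and in the interior of a cell $\Lambda_i$. This determines $L$ and $R$. For $r\ge1$, set

$$G_r=\{j:\Lambda_j\subset[x-3^{-r}\ell,x]\},\qquad B_r=G_r\setminus G_{r+1},$$

$$e_r=\chi(L\setminus G_r;\{i\}\cup R),\qquad\delta_r=\sqrt{\iota(J)-\iota(B_r)},\qquad\Delta_r=m(J)-m(B_r).$$

Lemma 1 gives $e_r\le\rho e_{r+1}+\delta_r$. Since the $e_r$ are bounded, $e_r\le\sum_{s\ge r}\rho^{s-r}\delta_s$. As $w(G_r)\le3^{-r}\ell$, the error term in (17) for the cut between $L$ and $\{i\}\cup R$ is at most $CK\ell\sum_{r\ge1}\vartheta^r\delta_r$.

The sets $B_r$ and $B_{r+1}$ are disjoint, so one of them has at most $\#J/2$ elements. Hence $\tau\log2\le\Delta_r+\Delta_{r+1}$. Since $\delta_r^2\le\min\{H,\tau\Delta_r\}$, it follows that

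$$\delta_r\le C\big(\min\{1,\Delta_r\}+\min\{1,\Delta_{r+1}\}\big).$$

Let $y_r=x-2\cdot3^{-r-1}\ell\in\bar J$. Every cell contained in $[y_r-3^{-r-1}\ell,\,y_r+3^{-r-1}\ell]$ has its index in $B_r$. Thus

$$\Delta_r\le\mu(y_r,\ell)-\mu(y_r,3^{-r-1}\ell).$$

Treat the cut between $\{i\}$ and $R$ by the mirror argument, and use $V(\{i\})\le c_i^2$. The average over $x$ of the two error terms is at most the last term of (18). Some $x$ therefore satisfies (18).

**Step 3: Small $M$.** For $a\ge0$, let $K(a)$ be the least $K\ge1$ such that $V(I)\le Kw(I)$ for all intervals with $m(I)\le a$ and for *all* nonnegative vectors $c$. By continuity it suffices to test positive $c$. We have $K(0)=1$ and $K(a)\le n$. We must show that $K(M)\le e^{CM}$.

Suppose that (18) is applied recursively, starting from $T$. For almost every $y$, the intervals $J$ that are split and satisfy $y\in\bar J$ have weights $\ell_1>\ell_2>\cdots$ with $\ell_{j+1}\le2\ell_j/3$. Thus $\ell_{j+3r}\le3^{-r}\ell_j$. Telescoping along residue classes modulo $3r$ shows that, for every bounded nondecreasing $F$,

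$$\sum_j\big(F(\ell_j)-F(3^{-r}\ell_j)\big)\le3r\,(\sup F-\inf F).\tag{19}$$

Take $K=K(M)$ and split until only singletons remain. Then (18) and (19) give $V(T)\le(1+C_2MK(M))\,w(T)$. If $C_2M\le1/2$, we conclude that $K(M)\le(1-C_2M)^{-1}\le e^{2C_2M}$.

**Step 4: Large $M$.** It remains to find constants $b>0$ and $C$ such that

$$K(a+b)\le CK(a)\qquad\text{for all }a\ge0.\tag{20}$$

Indeed, (20) gives $K(M)\le C^{\lceil M/b\rceil}$, which is at most $e^{C'M}$ when $C_2M>1/2$.

We use small constants $\delta,\zeta,b\in(0,1)$, fixed at the end, with $\zeta\le\delta/2$ and $1/\zeta$ an integer. Until then, $C$ does not depend on them. Write $K=K(a+b)$ and $K'=K(a)$, and let $T$ satisfy $a<m(T)\le a+b$. The function

$$\lambda(y)=\sup\{s\ge0:\mu(y,s)\le a\}$$

is finite. It is $1$-Lipschitz, by the monotonicity of $m$.

Call an interval $I$ *terminal* if $\max_{\bar I}\lambda>\delta w(I)$. Singletons are terminal when $\delta<1/2$. Starting from $T$, split by (18) until terminal intervals are reached. This partitions $T$ into terminal intervals and pivots. For each terminal $I$ in the partition, let

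$$\Omega_I=\{y\in\bar I:\lambda(y)>\zeta w(I)\}.$$

The Lipschitz property gives $|\Omega_I|\ge\delta w(I)/2$, where $|\cdot|$ is Lebesgue measure. Let $\Omega$ be the union of the sets $\Omega_I$ and the pivot cells. Then $|\Omega|\ge\delta w(T)/2$.

*The splitting errors.* Put $\mu_a=\max\{\mu,a\}$, which takes values in $[a,a+b]$. For $s\le\ell$,

$$\min\{1,\mu(y,\ell)-\mu(y,s)\}\le\mu_a(y,\ell)-\mu_a(y,s)+\mathbf 1\{s\le\lambda(y)\}.$$

By (19), the $\mu_a$ terms contribute at most $CKb\,w(T)$ in total. With $\omega=\log_3(1/\vartheta)$, the indicators satisfy

$$\sum_{r\ge1}\vartheta^r\mathbf 1\{3^{-r}\ell\le\lambda(y)\}\le C(\lambda(y)/\ell)^\omega.$$

Summing over the split intervals containing $y$ gives at most $C(\lambda(y)/\ell(y))^\omega$, where $\ell(y)$ is the least of their weights. Split intervals are not terminal, so $\lambda(y)/\ell(y)\le\delta$. Outside $\Omega$, this ratio is at most $\zeta$. The errors in (18) therefore total at most

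$$C_3K\big((b+\zeta^\omega)\,w(T)+\delta^\omega|\Omega|\big).\tag{21}$$

*The terminal intervals.* Divide $\bar I$ into $1/\zeta$ equal pieces, and consider a piece that meets $\Omega_I$. By the definition of $\lambda$, the cells contained in it form an index interval with $m\le a$. At most two further cells overlap the piece, and each is a singleton with $m=0$. Thus $\Omega_I$ is covered by the cells of at most $3/\zeta$ intervals $S\subset I$ with $m(S)\le a$.

For such an $S$ and any $f\in\mathcal F(I)$, apply (5) at both ends of $S$, and then (11) on $S$ with the constant $K'$. This gives

$$\|f-\mathcal P_Sf\|_{L^2(\mathcal P)}\le C\sqrt{K'w(I)}.$$

Integrate out these intervals one after another. The resulting function satisfies (1) with constants whose squares sum to at most $w(I)-|\Omega_I|$. By the definition of $K$,

$$\sqrt{V(I)}\le\sqrt{K(w(I)-|\Omega_I|)}+C\zeta^{-1}\sqrt{K'w(I)}.$$

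Since $K'\le K$, it follows that

$$V(I)\le K(w(I)-|\Omega_I|)+C\zeta^{-2}\sqrt{KK'}\,w(I).\tag{22}$$

*Conclusion.* Add (21), the bounds (22), and the pivot terms $c_i^2\le\sqrt{KK'}c_i^2$:

$$V(T)\le K\big(1+C_3(b+\zeta^\omega)\big)w(T)-K(1-C_3\delta^\omega)|\Omega|+C\zeta^{-2}\sqrt{KK'}\,w(T).$$

Choose $\delta<1/2$ with $C_3\delta^\omega\le1/2$. Then choose $\zeta$ and $b$ with $C_3(b+\zeta^\omega)\le\delta/8$. Since $|\Omega|\ge\delta w(T)/2$,

$$V(T)/w(T)\le(1-\delta/8)K+C\sqrt{KK'}.$$

Taking $C\ge1$, the right side is at least $K'\ge1$, so the inequality also holds when $m(T)\le a$. The supremum over $T$ and $c$ gives $K\le(1-\delta/8)K+C\sqrt{KK'}$. As $K$ is finite, (20) follows. ∎

## Appendix E. Proof of Proposition 1

**Part 1.** Let $n=2^l$ and $\varepsilon=s/(2\sqrt l)$. We construct a centred Gaussian vector $Z$ with unit variances by $l$ doublings, starting from one standard normal variable. At each doubling, concatenate two copies $Z',Z''$ of the current vector, coupled as follows. Their standardised sums are jointly Gaussian with correlation $\varepsilon$. Given the two sums, the copies are drawn independently from their respective conditional laws.

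Each doubling multiplies the variance of the sum by $2(1+\varepsilon)$. So $\Sigma=\sum_iZ_i$ has variance $n(1+\varepsilon)^l\ge ne^{s\sqrt l/4}$.

At each doubling, $\mathrm{MI}(Z';Z'')=-\frac12\log(1-\varepsilon^2)$. If a cut divides $Z'$ into $(A,B)$, the chain rule gives

$$\mathrm{MI}(A;B,Z'')\le\mathrm{MI}(A;B)+\mathrm{MI}(Z';Z''),$$

and similarly for cuts inside $Z''$. By induction and (9), every cut of $Z$ has $H_2\le(1-\varepsilon^2)^{-l}\le1+s^2$. In particular, its canonical correlations satisfy $\sum_jr_j^2\le s^2$. Then (9) shows that $H_\alpha^\star\to1$ as $s\to0$, uniformly in $n$.

These bounds pass to $X_i=\mathbf 1\{Z_i>0\}$ by data processing. Finally, $\operatorname{Cov}(f,\Sigma)=\operatorname{Var}(\Sigma)/\sqrt{2\pi}$, so $\operatorname{Var}(f)\ge\operatorname{Var}(\Sigma)/(2\pi)$ by Cauchy–Schwarz.

**A construction for parts 2 and 3.** Let $q_1\ge q_2\ge\cdots>0$ depend on $n$, with $n^2q_1\to0$. Let $S$ be a random interval that equals each nonempty interval of length $\ell$ with probability $q_\ell$, and is empty otherwise. Set $X_i=\mathbf 1\{i\in S\}$. Then $\mathcal P(S=\emptyset)\to1$ and $\mathcal P(f)=o(n)$. For large $n$,

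$$\mathcal P(f-\mathcal P(f)\ge n/2)\ge q_n.$$

Fix a cut. The outcomes in which $S$ does not cross it contribute at most $\mathcal P(S=\emptyset)^{1-\alpha}=1+o(1)$ to $H_\alpha$. If $S$ has $x\ge1$ points on the left and $y\ge1$ points on the right, the two marginal probabilities satisfy $p_L(x)\ge q_x$ and $p_R(y)\ge q_y$. Hence

$$H_\alpha^\star\le1+o(1)+\sum_{x,y=1}^nq_{x+y}^\alpha(q_xq_y)^{1-\alpha}.\tag{23}$$

**Part 2.** Choose $\gamma<\xi<\min\{1,\gamma'\}$ and let $q_\ell=\exp(-\ell^\xi\log^2n)$. We have $x^\xi+y^\xi\le2^{1-\xi}(x+y)^\xi$. Also $\alpha-(\alpha-1)2^{1-\xi}>0$, because $2^{1-\gamma}=\beta$. Each term of the sum in (23) is therefore at most $e^{-\eta\log^2n}$ for some $\eta>0$, and $H_\alpha^\star\to1$. Moreover, $q_n\ge\exp(-n^{\gamma'})$ for large $n$.

**Part 3.** Let $q_\ell=n^{-3/(2-\alpha)}\ell^{-A}$, with $A\ge2$ a constant. Each term of the sum in (23) is at most $q_{x+y}^{2-\alpha}\le n^{-3}$, so $H_\alpha^\star\to1$. Also $q_n=n^{-O(1)}$. It remains to bound $\rho_\star$.

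For a crossing outcome $(x,y)$, let $z=\min\{x,y\}$. Then

$$p_L(x)\ge\sum_{0\le j\le z/A}q_{x+j}\ge\frac{z\,q_x}{eA},$$

and likewise for $p_R(y)$. Consequently,

$$\frac{q_{x+y}}{\sqrt{p_L(x)p_R(y)}}\le\frac{eA}z\Big(\frac{\sqrt{xy}}{x+y}\Big)^A\le\frac{eA\,2^{2-A}}{x+y}.$$

Take unit-variance functions of the two sides, and subtract constants so that each vanishes on the all-zero configuration. They are then supported on events of probability $o(1)$, so their means are $o(1)$ and their $L^2$ norms are $1+o(1)$. Only crossing outcomes contribute to the mean of their product. By Hilbert's inequality, the matrix $(1/(x+y))_{x,y\ge1}$ has operator norm at most $\pi$. Hence $\rho_\star\le\pi eA2^{2-A}+o(1)$, which is below $\rho$ when $A$ and $n$ are large.

**Part 4.** Take $X_1=\dots=X_n$ equal to one fair bit. ∎
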